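# Under a doubly transitive group, symmetry in rendezvous search on $K_n$ costs either one step or at least $c\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players search for each other on $n$ locations. Their labellings differ by an unknown element of a transitive permutation group $\Gamma$. With different strategies they can meet in expected time $n/2$. We ask how much longer they need when they must use the same strategy. If $\Gamma$ is sharply 2-transitive, the answer is exactly one step. The solved games on $K_2$ and $K_3$ are the first two cases. For every other doubly transitive group the answer is at least $c\sqrt n$, and this order is attained. This lower bound uses the classification of doubly transitive groups. We also show that if $n$ is a sufficiently large prime power, then no transitive group costs less than one step.

## 1. Rendezvous search with a shared structure

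Two players start at different points of a set $\Omega$ of $n$ locations, and at each step each may go to any location. Each calls his starting point $0$. Following Alpern (1995), we describe what they know in common by a transitive permutation group $\Gamma$ on $\Omega$. A strategy is a distribution on paths $X_0=0,X_1,X_2,\dots$, from which the players draw independent paths $X$ and $Y$. They meet at the first time $T$ for which $X_T=gY_T$, where $g$ is uniform on the elements of $\Gamma$ that move $0$. Let $w(\Gamma)$ be the infimum of $ET$.

The classical game has $\Gamma=S_n$, and a common notion of clockwise gives $\Gamma=\mathbb Z_n$. Players who could agree that one waits while the other tours would meet in expected time $n/2$. Thus $w(\Gamma)-n/2$ is the cost of symmetry.

Anderson and Weber (1990) proved that $w(S_2)=2$. Weber (2012) proved that $w(S_3)=w(\mathbb Z_3)=5/2$, and remarked that symmetry costs exactly one step in these games. Four locations behave differently. Fan (2009) improved on the Anderson–Weber strategy using a common clockwise, and Weber (2009) did so without it. Cembrano, Fischer and Klimm (2026) improved on it for every $n\ge4$. For $S_n$ the cost of symmetry is linear in $n$ (Dani, Hayes, Moore and Russell, 2016), and Du (2026) places $w(S_n)/n$ between $0.8115$ and $0.8285$ for large $n$.

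The group $S_n$ is doubly transitive: it makes all ordered pairs of distinct locations look alike. For $n\le3$ it is *sharply* 2-transitive, meaning that only the identity fixes two points. This is the property that matters.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every doubly transitive group $\Gamma$ of degree $n$.*

*(a) If $\Gamma$ is sharply 2-transitive, then $w(\Gamma)=n/2+1$.*

*(b) Otherwise $w(\Gamma)\ge n/2+c\sqrt n$.*

*(c) If $\Gamma=\mathrm{AGL}(d,q)$ with $d\ge2$ and $n=q^d$, then $cn/q\le w(\Gamma)-n/2\le 6n/q+1/2$.*

Taking $d=2$ shows that the order in (b) is best possible. Sharply 2-transitive groups exist exactly when $n$ is a prime power, so among doubly transitive groups a bounded cost is possible only for these $n$. On $K_4$, players who agree on the handedness of a tetrahedron have $\Gamma=A_4$, and their value is exactly $3$.

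**Theorem 2.** *If $n$ is a sufficiently large prime power, the minimum of $w(\Gamma)$ over all transitive groups of degree $n$ is $n/2+1$.*

Both theorems use the following bound.

**Theorem 3.** *Let $G$ be a regular group of degree $n\ge4$. Suppose that either (i) $G$ is abelian and its elements sum to zero, or (ii) $n\ge20$. Then $w(G)\ge n/2+1$.*

Let us first describe the optimal strategy. A sharply 2-transitive group has the form $V\rtimes H$, where $V$ is elementary abelian and the automorphism group $H$ is regular on $V\setminus\{0\}$ (Dixon and Mortimer, 1996, §7.6). Put $N=n-1$, and list the nonzero elements of $V$ as $v_1,\dots,v_N$. In each block of $N$ steps a player chooses a slope $a$ uniformly from $H\cup\{0\}$ and visits $av_1,\dots,av_N$.

Expressed in one labelling, the two slopes are still independent and uniform. If they differ, then $v\mapsto av-a'v$ is a bijection, so the players meet at a uniformly distributed step of the block. If they agree, the players do not meet. Hence
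$$ET=\Bigl(1-\frac1n\Bigr)\frac n2+\frac1n(N+ET),\qquad\text{so that}\qquad ET=\frac n2+1 .$$
For $n\le3$ this is the Anderson–Weber strategy. Random slopes modulo a prime are also used in channel hopping (Bahl, Chandra and Dunagan, 2004; Theis, 2009).

If $\Gamma'\le\Gamma$ is transitive, then $w(\Gamma')\le w(\Gamma)$. Indeed, the players can simulate the larger group by each applying to his path a private random element of $\Gamma$ that fixes $0$. So Theorem 3(i), applied to $V$, proves Theorem 1(a) for $n\ge4$. The cases $n\le3$ are quoted above. In the same way, the value with a common clockwise is $n/2+1$ for every prime $n$.

From now on let $g$ be uniform on all of $\Gamma$. Write $P_g$ and $E_g$ for averages over $g$ with the paths fixed. The coset $C_t=\{g:gY_t=X_t\}$ has measure $1/n$. Let $f_t(g)$ count the $s\le t$ with $g\in C_s$, and put $r_t=nP_g(f_t=0)$. Then
$$N\,ET=\sum_{t\ge0}Er_t,\qquad r_t=N-t+nE_g(f_t-1)^+ .\tag{1}$$
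We may write $g$ as $h^{-1}h'$ with $h,h'$ independent and uniform. Two independent copies of a random element of $\Omega^2$ agree with probability at least $1/n^2$. Therefore, averaging over the paths also,
$$P(g\in C_s\cap C_t)\ge1/n^2 .\tag{2}$$
Taking $s=0$ gives $Er_t\ge N-t+t/n$. Summing over $t\le N$, we find that $w(\Gamma)\ge(n+1)/2$ for every transitive $\Gamma$.

## 2. Doubly transitive groups that cost more than one step

We prove parts (b) and (c) of Theorem 1. For the upper bound in (c), index the $n$ steps of a block by $v\in\mathbb F_q^d$. A player visits $p+Bv$, where the vector $p$ and the matrix $B$ are uniform and are redrawn for each block. The difference of the players' matrices is invertible with probability
$$\pi=\prod_{i=1}^d(1-q^{-i})\ge1-q^{-1}-q^{-2}.$$
In that case they meet at a uniformly distributed step. So $ET\le(n+1)/2+n(1/\pi-1)\le(n+1)/2+6n/q$.

For the lower bounds we may take $n$ large, since $w\ge(n+1)/2$ always. Let $\Gamma$ be doubly transitive, with two-point stabilizers of order $\kappa$.

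Say that $(x,y)\in\Omega^2$ *lies on* $g$ if $gy=x$. Two points of $\Omega^2$ form a *generic* pair if they differ in both coordinates. Call $S\subseteq\Omega^2$ *spread* if $|S|\le n$ and the number $J$ of its generic ordered pairs is at least $n^2/30$. Let $f(g)$ be the number of points of $S$ on $g$. A *flag* consists of an element $g$ and an ordered pair of distinct points of $S$ on $g$. There are exactly $J\kappa$ flags.

**Lemma 1.** *Let $n$ be large and $\Phi\ge1$. Suppose that, for every spread $S$, at least a quarter of the flags have $f(g)\le\Phi$. Then $w(\Gamma)\ge n/2+n/(720\Phi)$.*

*Proof.* Put $M=\lfloor n/2\rfloor$ and $\ell=nE_g(f_{M-1}-1)^+$. Since $f_t$ is nondecreasing in $t$, equation (1) gives $ET\ge n/2+E\ell/2$. If $S=\{(X_t,Y_t):t<M\}$, then
$$\ell=M-|S|+nE_g(f-1)^+=M-|S|+\frac1{N\kappa}\sum_{\text{flags}}\frac1{f(g)} .$$

Let $p=P(X_s=X_t)$. The points visited at times $s$ and $t$ are equal or generic with probability $p^2+(1-p)^2\ge1/2$. So, with probability at least $1/3$, this holds for at least a quarter of the ordered pairs of distinct times below $M$. Suppose that it does.

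If $M-|S|\ge M/20$, then $\ell\ge M/20$. Otherwise, keep one time for each point of $S$. This discards at most a tenth of the pairs, so $J\ge0.15M(M-1)$ and $S$ is spread. In both cases $\ell\ge n/(120\Phi)$. ∎

We use the classification of doubly transitive groups (Dixon and Mortimer, 1996, §7.7; Cameron, 1999, §§7.3–7.4). With finitely many exceptions, such a group lies in $\mathrm{A\Gamma L}(1,n)$, or contains a Ree group, or contains a group in the table below, acting in its natural doubly transitive way. Outside a small exceptional set, the orbits of a two-point stabilizer have at least the length shown.

| group | $n$ | size of exceptional set | other orbit lengths |
|---|---|---|---|
| $A_n$ | $n$ | $2$ | $n-2$ |
| $\mathrm{PSL}(2,q)$ | $q+1$ | $2$ | $(q-1)/2$ |
| $\mathrm{PSL}(d,q)$, $d\ge3$ | $(q^d-1)/(q-1)$ | $q+1$ | $n-q-1$ |
| $\mathrm{PSU}(3,q)$ | $q^3+1$ | $q+1$ | $(q^2-1)/3$ |
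| $\mathrm{Sz}(q)$ | $q^2+1$ | $2$ | $q-1$ |
| $\mathrm{Sp}(2d,2)$ | $2^{2d-1}\pm2^{d-1}$ | $2$ | $2^{2d-2}-2^{d-1}-2$ |
| $\mathbb F_q^d\rtimes\mathrm{SL}(d,q)$, $d\ge2$ | $q^d$ | $q$ | $q^{d-1}$ |
| $\mathbb F_q^d\rtimes\mathrm{Sp}(d,q)$, $d\ge4$ | $q^d$ | $q$ | $q^{d-1}-q$ |
| $\mathbb F_q^6\rtimes G_2(q)$, $q$ even | $q^6$ | $q^3$ | $q^3$ |

Except in the last row, the exceptional set is the two points or the line through them. For the last row, $G_2(q)$ has subdegrees $1$, $q(q+1)$, $q^3(q+1)$ and $q^5$ on projective points. The first two suborbits account for $q^3$ vectors, and the stabilizer of a vector has index $q-1$ in that of its span.

Since $w$ is monotone in the group, it suffices to treat the following three cases.

**The groups in the table.** Suppose that the orbits of length less than $n/R$ of a two-point stabilizer contain at most $R$ points in all. Fix a generic pair in $S$. The elements on which it lies form a coset $Kg_0$ of a two-point stabilizer $K$.

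A point $(x,y)$ lies on a random element of this coset with probability $1/|O|$ if $x$ and $g_0y$ belong to the same $K$-orbit $O$, and with probability zero otherwise. A short orbit accounts for at most $|O|^2$ points of $S$, so it adds at most $|O|$ to the mean of $f$. The long orbits together add at most $|S|R/n\le R$. The mean is therefore at most $2R$, and Lemma 1 applies with $\Phi=4R$.

In every row we can take $R=O(\sqrt n)$. For $\mathbb F_q^d\rtimes\mathrm{SL}(d,q)$ we can take $R=q$, which proves (c).

In the remaining two cases we take $\Phi=2\sqrt n$, and call $g$ *rich* if $f(g)>\Phi$. Let $i(g,g')$ count the points of $S$ that lie on both $g$ and $g'$. All sums below run over rich elements.

**The Ree groups.** Here $n=q^3+1$ and $\kappa=q-1$. A two-point stabilizer has exactly one nonidentity element that fixes a third point. Put $\Sigma=\sum f(g)^2$. By Cauchy–Schwarz,
$$\sum_{g,g'}f(g)f(g')\,i(g,g')=\sum_{\xi\in S}\Bigl(\sum_{g:\ \xi\text{ on }g}f(g)\Bigr)^2\ge\frac{\Sigma^2}n .$$
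The terms with $i\le f(g)f(g')/(2n)$ total at most $\Sigma^2/(2n)$. Every other term has $i\ge3$, and is at most $2ni^2\le3ni(i-1)$.

Given a flag of $g$, its two points lie on at most two elements $g'$ with $i(g,g')\ge3$. These other terms therefore total at most $6n\Sigma$, and so $\Sigma\le12n^2$. Thus at most $12n^2$ of the $J\kappa$ flags are rich, and Lemma 1 applies for large $q$.

**Subgroups of $\mathrm{A\Gamma L}(1,n)$ with $\kappa\ge2$.** Sort the maps $x\mapsto ax^\sigma+b$ by their field automorphism $\sigma$. There are at most $\log_2n$ types. Distinct maps of one type agree at most once. Maps of different types agree at most $\sqrt n$ times, since the solutions, if any, form a point or a line over a proper subfield.

Each type has fewer than $\sqrt n$ rich elements, because $\lceil\sqrt n\rceil$ of them would cover more than $n$ points of $S$. Within one type, inclusion–exclusion then gives $\sum f(g)\le3n/2$. So, if $d_\sigma(\xi)$ counts the rich elements of type $\sigma$ through $\xi$, we have $\sum_\xi d_\sigma(\xi)^2\le5n/2$.

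A generic pair that lies on $\nu$ rich elements gives $\nu\le1+\binom\nu2$ rich flags. The number of rich flags is therefore at most
$$J+\sum_{g\ne g'}i(g,g')^2\le J+\sqrt n\sum_\xi\Bigl(\sum_\sigma d_\sigma(\xi)\Bigr)^2\le J+\tfrac52n^{3/2}(\log_2n)^2 .$$
For large $n$ this is less than $3J\kappa/4$. Lemma 1 applies, and (b) is proved.

## 3. A lower bound for regular groups

We now prove Theorem 3. As in Weber (2012), we bound the meeting time from below by a positive semidefinite expression. We also restart the game when the two histories agree, a device used by Du (2026) for $K_4$.

Identify $\Omega$ with $G$, written additively even if it is not abelian, and put $D_t=X_t-Y_t$. Then $r_t$ is the number of elements of $G$ missing from $D_0,\dots,D_t$. Call step $t$ a *repeat* if $D_t$ has occurred before, and define the *waste*
$$W=\sum_{t\ge0}r_t-\frac{nN}2=\sum_{t\text{ a repeat}}r_t .$$
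By (1), we must show that $EW\ge N$.

Write $\langle s,t\rangle=1[D_s=D_t]-1/n$. The equation $D_s=D_t$ says that $-X_t+X_s=-Y_t+Y_s$. So, for any event $Z=\{\phi(X)=\phi(Y)\}$ where $\phi$ takes finitely many values, Cauchy–Schwarz gives
$$E\bigl[1_Z\langle s,t\rangle\bigr]\ge0 .\tag{3}$$
In case (i) we fix $Z=\{D_0+\dots+D_N=0\}$. In case (ii) we let $Z$ be the sure event. Note that $n=6$ and $n=10$ do not occur in either case.

**The weights.** Put $L=n-3$ and $I=\{0,\dots,N-1\}$. Let
$$b=\min\Bigl(\frac12,\frac{n+6}{4n}\Bigr),\qquad h=n\Bigl(\frac12-b\Bigr),\qquad\gamma=3+h-nb .$$
For $n=4,5$ we have $h=0$ and $\gamma=1,\frac12$ respectively. For $n\ge7$ we have $h=(L-3)/4$ and $\gamma=0$.

Set $u_0=L$, and $u_t=L+1-t$ for $1\le t\le N-1$. These numbers sum to $Ln/2$. For $s<t\le N-1$, define
$$\lambda_{st}=1+\frac{u_s+u_t}L+h\,1[(s,t)=(0,1)].$$
Also put $\lambda_{sN}=1$ for $s\in I$. The weights $\lambda$ sum to $n(N-b)$.

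Let $F$ consist of the $n$ pairs $(0,1)$, $(2,3)$ and $(s,N)$ for $s\le N-2$. Finally, for $2\le i\le L$ put $\omega_i=1+u_i\min(2/L,1/i)$. Then $\omega_i\le\lambda_{si}$ for $s<i$, and $i\omega_i\le N-1$.

Let $m$ be the fraction of the three-element subsets of $I$ on which $D$ is constant. Let $z$ indicate that $D$ is constant on $I$. Define
$$
\begin{aligned}
H_1&=\sum_{s<t\le N}\lambda_{st}\langle s,t\rangle+b\,1_Z\sum_{(s,t)\in F}\langle s,t\rangle,\\
H_2&=b\sum_{s=0}^N\langle s,N+1\rangle+m\sum_{i=2}^L\omega_i\sum_{s=N}^{N+i-1}\langle s,N+i\rangle\\
&\qquad+z\Bigl(\gamma\langle N,N+1\rangle+\langle0,2N-1\rangle+\sum_{s=N}^{2N-2}\langle s,2N-1\rangle\Bigr).
\end{aligned}
$$
Both have nonnegative expectation, by (3).

**Lemma 2.** *Unless $D_0=\dots=D_N$, we have $W\ge N+H_1+H_2$.*

Let us first see why this proves the theorem. Let $B$ be the event $D_0=\dots=D_N$, let $p=P(B)$, and put $D'_i=D_{N+i}$. On $B$ we have
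$$W=N^2+W(D'),\qquad H_1=N^2,\qquad H_2=\Psi(D'),$$
where
$$\Psi(D)=\lambda_{01}\langle0,1\rangle+\sum_{i=2}^L\omega_i\sum_{s<i}\langle s,i\rangle+\langle0,N-1\rangle+\sum_{s<N-1}\langle s,N-1\rangle .$$
Each coefficient of $\Psi$ is at most the corresponding $\lambda_{st}$, and $\Psi$ uses no pair $(s,N)$. Hence $E[H_1-\Psi]\ge N(p-1/n)^+$.

Let $\theta$ be the infimum of $E[W-N-\Psi]$ over all strategies. It is finite. On $B$ the players have followed the same path up to time $N$, and given that path their continuations are independent and identically distributed. Lemma 2 therefore gives
$$E[W-N-\Psi]\ge p\theta+N(p-1/n)^+ .$$
If $\theta<0$, the right side is a continuous function of $p\in[0,1]$ that exceeds $\theta$ everywhere. This contradicts the definition of $\theta$. So $\theta\ge0$, and $EW\ge N+E\Psi\ge N$.

*Proof of Lemma 2.* Let $\rho=r_N$, which is the number of repeats up to time $N$. If $\rho=0$, then $Z$ holds and $N+H_1=H_2=0$. So suppose that $1\le\rho\le N-1$.

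Partition $\{0,\dots,N\}$ into classes according to the value of $D_t$. For a class $A$, write $\lambda(A)$ for the total weight of its pairs, and $F(A)$ for the number of its pairs in $F$. Then
$$N+H_1=\sum_A\lambda(A)+b\,1_{Z^c}+b\,1_Z\sum_AF(A).\tag{4}$$

If the $k$th repeat occurs at time $t$, it wastes $N-t+k$. Put
$$e(A)=\sum_{t\in A\setminus\{\min A\}}(N-t)+\binom{|A|}2 .$$
The waste up to time $N$ is $\sum_Ae(A)$ plus the sum of $(|A|-1)(|A'|-1)$ over unordered pairs of distinct classes. If $j$ classes have more than one element, it is therefore at least $\sum_Ae(A)+j-1$.

Now put
$$Q=\frac1n\sum_{i=2}^Li\omega_i,\qquad\Pi(\rho)=\sum_{i=2}^L\omega_i(i-\rho)^+ .$$
We claim that the waste after time $N$ is at least
$$H_2+b+m\bigl(Q-\Pi(\rho)\bigr)+z(\gamma+N)/n .\tag{5}$$
The constant terms of $H_2$ total $-b-mQ-z(\gamma+N)/n$. We compare its indicator terms with the waste, one step at a time.

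1. A repeat at time $N+1$ wastes $\rho$. Its terms total at most $b(\rho+1)\le\rho$, unless $z=1$ and $D_{N+1}=D_N$. In that case they total $b+\gamma\le N-1=\rho$.

2. Let $2\le i\le L$, and suppose that $D_{N+i}$ equals $\mu\ge1$ of $D_N,\dots,D_{N+i-1}$. The step wastes at least $(\rho-i+\mu)^+$. Since $\binom a3/\binom N3\le(a-1)/(N-1)$ for $1\le a\le N$, we have $m\le\rho/(N-1)$, and hence $m\omega_i\le\rho/i$. If $i\le\rho$, this gives $m\omega_i\mu\le\rho-i+\mu$. If $i>\rho$, it gives $m\omega_i\mu\le(\rho-i+\mu)^++m\omega_i(i-\rho)$.

3. If $z=1$, every value seen before time $2N-1$ occurs at one of the $N$ times $0,N,N+1,\dots,2N-2$. If $D_{2N-1}$ equals the values at $\mu\ge1$ of these times, the step wastes at least $\mu$.

This proves (5). For a class $A$, let $a=|A\cap I|$ and $m(A)=\binom a3/\binom N3$, and put
$$R(A)=m(A)\bigl(Q-\Pi(|A|-1)\bigr)+1[A=I]\,\frac{\gamma+N}n,\qquad\sigma(A)=e(A)-\lambda(A)+R(A).$$
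Since $\Pi$ is nonincreasing, we have shown that
$$W-H_2\ge\sum_A\bigl(\lambda(A)+\sigma(A)\bigr)+b+j-1 .$$

In case (i), a class of size $n-1$ cannot occur on $Z$, because $(n-1)x+y=y-x\ne0$ when $x\ne y$. Classes with one element have $\sigma=F=0$. Comparison with (4) now shows that Lemma 2 follows from Lemma 3 below. ∎

## 4. The inequality for a single class

**Lemma 3.** *Every nonempty proper subset $A$ of $\{0,\dots,N\}$ has $\sigma(A)\ge0$. If $|A|\le n-2$ or $n\ge20$, then also $\sigma(A)\ge b(F(A)-1)$.*

*Proof.* If $a\le1$, then $\sigma=0$ and $F\le1$. So suppose that $a\ge2$, and put $k=L+1-a$. Let $u^*=u_{\min A}$, and let $U$ be the sum of $u_t$ over the other elements of $A\cap I$. Let $\chi$ indicate that $\{0,1\}\subseteq A$.

The element $N$ contributes equally to $e$ and $\lambda$, and direct calculation gives
$$\sigma(A)=\frac{kU+(a-1)(L-u^*)}L-h\chi+R(A).\tag{6}$$

For $n=4$, this is zero for both $a=2$ and $a=3$. Sets of size two have $F\le1$.

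For $n=5$ we have $Q=3/5$. If $a=4$, then $\sigma=0$. If $a=3$, then $\sigma\ge0$, and $F=1$ when $N\notin A$. For
$$A\cap I=01,\ 02,\ 12,\ 03,\ 13,\ 23,$$
the values of $\sigma$ are $1,\frac12,\frac12,0,0,\frac12$. These equal $b(F-1)$ when $N\in A$.

Now let $n\ge7$, so that $L\ge4$. We have
$$nQ=L^2-1-\sum_{i=2}^Lu_i\Bigl(1-\frac{2i}L\Bigr)^+\ge L^2-1-\frac{(L-3)^2}4,\tag{7}$$
and hence $Q\ge(3L-4)/4$.

**Case $k=-1$.** Here $A=I$ and $F=2$, and $\sigma=Q+N/n-(L+1)/2-h$. By (7), $n\sigma\ge(L-1)/2$. This exceeds $nb=(L+9)/4$ when $n\ge20$.

**Case $k=0$.** Here $\sigma=m(A)Q-h\chi$, with $m(A)=(L-1)/(L+2)\ge1/2$. So $\sigma\ge(3L-4)/8-h\ge b$. This suffices if $N\notin A$, when $F\le2$.

If $N\in A$, then $|A|=n-1$, and only $n\ge20$ remains. For such $n$,
$$m(A)Q\ge\frac{3L-13}4+\frac{15}{2(L+2)}\ge\frac n2-\frac14\ge h+b(n-1),$$
which suffices because $F\le n$.

**Case $k=1$.** Write $A\cap I=I\setminus\{s,t\}$ with $s<t$. Then
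$$\sigma=\frac n2-1-\frac{u_s+u_t}L+(L-u^*)-h\chi+R .$$
Since $\Pi(L-1)=1+1/L\le Q$, we have $R\ge0$, and so $\sigma\ge h\ge0$. If $N\notin A$ and $F=2$, then $s\ge4$, and so $\sigma\ge h+7/L\ge b$.

Suppose that $N\in A$. Then
$$R=\frac{(L-1)(L-2)}{(L+1)(L+2)}\,Q .$$
Let $d_t$ count the pairs of $F$ that contain $t$, and put $y_t=u_t/L-bd_t$. As $h+nb=n/2$, the required inequality is $\Delta\le R$, where
$$\Delta=1-b+y_s+y_t+b\,1[(s,t)\in F]-h(1-\chi)-(L-u^*).$$

For $n\ge11$ we have $R\ge7/3$. Also $\Delta\le2$ if $t=N-1$, and $\Delta\le3-3b\le9/4$ otherwise. For the remaining $n$, the largest $\Delta$ occurs at $(s,t)=(2,3)$, as can be read from the following values.

| $n$ | $b$ | $h$ | $(y_0,\dots,y_{N-1})$ | $\max\Delta$ | $R\ge$ |
|---|---|---|---|---|---|
| $7$ | $13/28$ | $1/4$ | $(2,2,-5,-12,-6,0)/28$ | $11/28$ | $2/5$ |
| $8$ | $7/16$ | $1/2$ | $(10,10,-6,-22,-3,-19,0)/80$ | $13/20$ | $11/14$ |
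| $9$ | $5/12$ | $3/4$ | $(2,2,0,-2,1,-1,-3,0)/12$ | $5/6$ | $5/4$ |

**Case $k\ge2$.** We first bound $R$, which is zero if $a=2$. If $a\ge3$, then $k\le L-2$ and $Q\ge(3k+2)/4$. Using $\omega_i\le1+2u_i/L$, we find for $j\le k$ that
$$\Pi(L-j)\le\binom{j+1}2\Bigl(1+\frac{2(j+2)}{3L}\Bigr)\le\frac56\,j(j+1).$$
Thus $\Pi(|A|-1)-Q$ is at most $k(k-2)$ if $N\in A$, and at most $k^2$ otherwise. Also $k\,m(A)\le(a-1)(a-2)/(4L)$, because $ak\le(L+1)^2/4$.

Let $\delta_t$ count the elements of $I\setminus A$ that are greater than $t$. Then $U=\binom{a-1}2+\sum\delta_t$, where the sum runs over the elements of $A\cap I$ other than the least. Substituting these facts into (6), and using $L=k+a-1$, we obtain
$$\sigma\ge\frac\Lambda L-h\chi+1[N\in A]\,\frac{a-2}2,$$
where
$$\Lambda=k\sum\delta_t+(a-1)(L-u^*)+\frac{k(a-2)(a-3)}4 .$$

Let $\chi'$ indicate that $\{2,3\}\subseteq A$, and let $\chi''$ indicate that $N-1\notin A$. Then
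$$F-1\le\chi+\chi'+\chi''+1[N\in A](a-2).$$
It is therefore enough to prove that
$$\Lambda/L\ge h\chi+(\chi+\chi'+\chi'')/2 .\tag{8}$$
Note that every $\delta_t\ge1$ when $\chi''=1$.

Suppose first that $\chi=0$.

- If $\chi'=0$, then (8) is trivial unless $\chi''=1$. In that case $\Lambda\ge k(a-1)\ge L/2$.
- If $\chi'=1$ and $\min A=2$, then $\Lambda\ge k(k-1)+a-1\ge L$.
- If $\chi'=1$ and $\min A<2$, then $\delta_2=\delta_3=k$. So $\Lambda\ge2k^2+(a-2)(a-3)/2\ge L$.

Suppose now that $\chi=1$, and put $x=a-2$. Then (8) reads
$$4\Lambda-L(L-1)\ge2L(\chi'+\chi'').$$
Keeping only $\delta_1=k+1$ in the sum, the left side is at least
$$\Gamma_0=(k-1)x^2-(3k+1)x+3k(k+1).$$
This is positive, since its discriminant is negative.

- If $\chi'=0$ and $\chi''=1$, the other $\delta_t$ add at least $4kx$, which is at least $2L$ when $x\ge1$. When $x=0$, we already have $\Gamma_0\ge2L$.
- If $\chi'=1$, then $\delta_2$ and $\delta_3$ add $8k(k+1)$. Now
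$$\Gamma_0+8k(k+1)-4L=(k-1)x^2-(3k+5)x+(11k-4)(k+1),$$
and this too has negative discriminant.

This proves (8), and completes the proofs of Lemma 3 and Theorem 3. ∎

## 5. Transitive groups of prime power degree

We prove Theorem 2. The value $n/2+1$ is attained by $\mathrm{AGL}(1,n)$. For the lower bound, let $n$ be a power of the prime $p$. A Sylow $p$-subgroup of a transitive group of degree $n$ is transitive, so we may assume that $\Gamma$ is a $p$-group. By Theorem 3(ii), we may also assume that it is not regular.

A central subgroup of order $p$ acts without fixed points. We need three facts.

1. There are at most $n/2$ distinct point stabilizers, since points in one orbit of this central subgroup have the same stabilizer.
2. A point stabilizer fixes at most $n/2$ points, since it is not normal.
3. There are $g_1,\dots,g_n\in\Gamma$ such that, for all $x,y$, exactly one $g_i$ maps $y$ to $x$. This follows by induction: lift such a set from the action on the orbits of the central subgroup, and multiply it by that subgroup.

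Suppose that, along a sequence $n\to\infty$, there are such groups with strategies satisfying $ET\le n/2+1$. Put $W=\sum_tr_t-nN/2$, so that $EW\le N$. Let
$$A=A(g)=\{t\le N:g\in C_t\},\qquad a=|A|,\qquad v(A)=\sum_{t\in A\setminus\{\min A\}}(N-t),$$
with $v(\emptyset)=0$. By (1), and because $r_t$ falls by at most one per step,
$$W=nE_gv(A)+\sum_{t\ge N}r_t\ge nE_gv(A)+r_N^2/2 .\tag{9}$$
In particular, $nE(a-1)^+=Er_N\le\sqrt{2n}$.

**Repeated agreements come from almost total agreement.** Write $g=g_ih$, with $i$ and $h$ independent and uniform. For fixed $h$, the sets $A(g_ih)$ partition $\{0,\dots,N\}$. Exactly $\rho=\sum_i(|A(g_ih)|-1)^+$ of them are empty, and each later step deals with at most one index $i$. Hence
$$\sum_{t\ge N}r_t\ge E_h\binom{\rho+1}2\ge nE_g\binom a2 .$$

Give each pair $s<t\le N$ the weight $\lambda^*_{st}=1+(2N-s-t)/N$. These weights sum to $nN$, so (2) gives $nE\lambda^*(A)\ge N$. Also
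$$v(A)+\binom a2-\lambda^*(A)\ge\frac{(n-a)v(A)}N-(a-1)^+ .$$
Together with $EW\le N$, these inequalities give $E[(n-a)v(A)]\le\sqrt{2n}$.

Call $g$ *heavy* if $a\ge n-n^{3/4}$. Since $v(A)\ge\binom a2-(a-1)^+$, it follows that
$$E\Bigl[\binom a2;\ g\text{ not heavy}\Bigr]=o(1).\tag{10}$$
Put $y=nP_g(g\text{ is heavy})$. By (2) and (10), $Ey\ge(1-o(1))/n$. Since $E_ga=1$, we always have $y\le1+o(1)$.

**When $y$ is positive, it is usually near one.** Fix paths with $y>0$, and a heavy element $g_0$. For $t\in A(g_0)$, the coset $C_t$ is a point stabilizer multiplied by $g_0$. By fact 1, at most $n/2$ of these cosets are distinct.

Let $y_t=nP_g(g\in C_t\text{ and }g\text{ is heavy})$. Then $y_t\le y$ and $\sum_t(y-y_t)\le yn^{3/4}$. Counting the heavy elements once, and the rest of each distinct coset separately, we get
$$n-r_N\le(1-y)n/2+o(n).$$
A heavy element has $v(A)\ge(1-o(1))n^2/2$. So (9) gives, uniformly over paths with $y>0$,
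$$W\ge n^2\Bigl(\frac y2+\frac{(1+y)^2}8-o(1)\Bigr)\ge(1-o(1))\,n^2\Bigl(y+\frac{(1-y)^2}8\Bigr).$$
The last step uses the fact that the final bracket is at least $1/8$. Since $EW\le N$, we conclude that
$$Ey=(1+o(1))/n,\qquad E[(1-y)^2;\ y>0]=o(1/n).\tag{11}$$

**The contradiction.** Put $c_{st}=nP_g(C_s\cap C_t)$. An orbit $O$ of $\Gamma$ on $\Omega^2$ has size $nk_O$, where $k_O$ is an integer and $\sum_Ok_O=n$. If $(X_s,X_t)$ and $(Y_s,Y_t)$ lie in the same orbit $O$, then $c_{st}=1/k_O$. Otherwise $c_{st}=0$.

By (10) and (11), the average of $Ec_{st}$ over the pairs $s<t\le N$ is $(1+o(1))/n$. We claim that the average of $E[c_{st};\,c_{st}<1]$ is $o(1/n)$.

By (10), it is enough to consider the part $c'_{st}\le y$ of $c_{st}$ that comes from heavy elements. By (11), paths with $y\le3/4$ contribute $o(1/n)$. If $y>3/4$ and $c_{st}<1$, then $c'_{st}\le1/2\le2(y-c'_{st})$. The average of $y-c'_{st}$ over pairs is at most $2yn^{-1/4}$, and the claim follows.

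Every pair has $Ec_{st}\ge1/n$, by (2). So we can choose a pair for which, with $p_O=P((X_s,X_t)\in O)$,
$$\sum_O\frac{p_O^2}{k_O}=\frac{1+o(1)}n,\qquad\sum_{O:\,k_O>1}\frac{p_O^2}{k_O}=o(1/n).$$
By Cauchy–Schwarz and the second equation, the orbits with $k_O=1$ carry probability $1-o(1)$. By fact 2, there are at most $n/2$ of them. The first sum is therefore at least $(2-o(1))/n$. This contradiction proves Theorem 2. ∎

We have not shown that $w(\Gamma)\ge n/2+1$ for every transitive group of every degree. Fan's game with $\Gamma=\mathbb Z_4$, for example, is not covered by Theorem 3. Nor do our results determine $w(S_n)$ for $n\ge4$. They show that the exact solutions on $K_2$ and $K_3$ extend to all sharply 2-transitive groups, and that every other doubly transitive group pays at least $c\sqrt n$ steps for symmetry.
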